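# Equal-Weight Model Averaging and Single Descent for Synthetic Control with Arbitrary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiess, Imbens, and Venugopal (2023) showed that a synthetic control is some convex combination of the synthetic controls that leave out one control unit. They deduced that more controls lower average risk under a high-level permutation condition, and asked for primitive conditions. We bound the averaging weights and remove that condition. If ties among best-fitting weights are broken by random elimination, the full synthetic control is a nearly equal-weighted average of those on $\ell$ controls. The error is exponentially small once $\ell$ is sufficiently above $T/D$, where $T$ is the number of pre-treatment periods and $D$ is the Tukey depth of the fitted path among the controls. This gives risk bounds for arbitrary post-treatment outcomes, uniformly in the size of the pool, and strict single descent when outcomes contain idiosyncratic noise. No tie-breaking rule improves the threshold $T/D$, including its constant. For the original minimum-norm rule, we prove a risk bound with a remainder of sharp order $\ell^{-1/2}$ under a leverage condition, and show that the remainder need not vanish without it.

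## 1 Introduction

Motivated by evidence that synthetic control can benefit from very large control pools, we ask how much of this benefit follows from the construction of the estimator alone. Synthetic control (Abadie et al., 2010) imputes the outcome of a target unit by a convex combination of controls that fits its pre-treatment path. When controls are many, there may be many best-fitting combinations. We show that the way these ties are broken determines what can be guaranteed about the returns to more controls.

Our starting point is the model-averaging result of Spiess, Imbens, and Venugopal (2023), henceforth SIV. Their Proposition 4 states that the minimum-norm synthetic control on $N$ controls is a convex combination of the $N$ synthetic controls that omit one control each. Write $R_\ell$ for imputation risk averaged over sub-pools of size $\ell$. Their Proposition 5 concludes that $R_N\le R_{N-1}$, provided that no permutation of the averaging weights lowers risk. The first result says nothing about the size of these weights, and the second rests on an assumption about out-of-sample performance. SIV leave primitive conditions as an open problem.

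We first strengthen the model-averaging result. We break ties by deleting, in random order, controls that are not needed for the best fit, and averaging over orders. For any convex fit criterion and any data, the resulting estimator is an average of leave-one-out estimators with weights of at most $1/(N-T)$. It is also an average of estimators on $\ell$ controls, with weights whose distance from equality we bound independently of $N$.

We then obtain risk bounds with no permutation condition and no outcome model. Let $D$ be the smallest share of controls whose removal worsens the pre-treatment fit. If $u=\ell D/T>3$, then

$$
R_N\le\Big[1+\frac{u+1}{u-3}\big(ue^{1-u}\big)^T\Big]R_\ell .
$$

The factor is below 2 for $u\ge4$ and below 1.002 for $u\ge10$, however large the pool. An additive bound applies for all $u>1$, and for $u<1$ no tie-breaking rule has a comparable guarantee. With idiosyncratic noise, the risk curve is strictly decreasing beyond an explicit pool size.

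These bounds concern a different tie-breaking rule from that of SIV, and we prove that they are false for theirs. For the minimum-norm rule itself, we extend model averaging in large pools to all strictly convex criteria. We also replace the permutation condition by an explicit remainder, and find its exact order under a condition that can be checked on pre-treatment data.

Besides SIV, the closest work is Shen et al. (2023), who revisit the model-averaging identity for interpolating linear regression. Ferman (2021) studies many controls in a factor model, Abadie and L'Hour (2021) break ties by a matching penalty, and Abadie and Vives-i-Bastida (2022) discuss trimming the pool. Our rule is a form of subsample bagging (Breiman, 1996; Bühlmann and Yu, 2002) that preserves the best fit. Averaging lexicographic solutions over orders appears in cooperative game theory (Tijs et al., 2011), and Patil et al. (2022) use subsampling and cross-validation to make asymptotic risk monotone. Our estimates of the probability that a sub-pool fits are adapted from Hayakawa et al. (2021) and Campi and Garatti (2008), and we use them only as tools. Our lower bounds use a point configuration of Gale (1956).

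Section 2 develops the model-averaging result. Section 3 derives the risk bounds and their optimality. Section 4 treats the minimum-norm rule, and Section 5 concludes. Proofs are in the appendix.

## 2 Model Averaging with Nearly Equal Weights

In this section, we define the estimator, show by example that single descent needs some condition, and state our main result.

### 2.1 Setup and Estimator

There is a target unit $0$ and a pool $J=\{1,\dots,N\}$ of controls. Unit $j$ has pre-treatment path $x_j\in\mathbb R^T$, and $X=(x_1,\dots,x_N)$. For nonempty $L\subseteq J$, let $\mathcal W^L$ be the set of nonnegative vectors in $\mathbb R^N$ that sum to one and vanish outside $L$. Given a convex criterion $g:\mathbb R^T\to\mathbb R$, the best-fitting weights are

$$
\widehat{\mathcal W}^L=\operatorname*{arg\,min}_{w\in\mathcal W^L}g(Xw).
$$

A *tie-breaking rule* selects an element of $\widehat{\mathcal W}^L$ for each $L$, using pre-treatment data. SIV take squared error, $g(v)=\|v-x_0\|^2$, and select the element $\hat w^L$ of minimal Euclidean norm.

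We call $j\in L$ *redundant* in $L$ if $w_j=0$ for some $w\in\widehat{\mathcal W}^L$, and *essential* otherwise. Let $e(L)$ be the number of essential controls.

**Lemma 1 (Few essential controls).** *If $|L|\ge T+2$, then $e(L)\le T$.*

Fix an integer $m\ge T+1$, with default $m=T+1$. The *random-elimination* weights are $\tilde w^L=\hat w^L$ for $|L|\le m$, and

$$
\tilde w^L=\frac1{|L|-e(L)}\sum_{j\text{ redundant in }L}\tilde w^{L\setminus\{j\}}\qquad\text{for }|L|>m. \tag{1}
$$

By induction and convexity, $\tilde w^L\in\widehat{\mathcal W}^L$, so no pre-treatment fit is lost. For squared error, the estimator equals that of SIV whenever the best-fitting weights are unique or $m\ge N$.

To compute $\tilde w^J$, scan the controls in random order and delete each one that is currently redundant. Stop when $m$ remain, and take their minimum-norm weights. Essential controls stay essential during the scan, so one scan is an unbiased draw of $\tilde w^J$. It requires $O(N)$ convex programs, and any average of scans is again best-fitting.

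We call $L$ *adequate* if it attains the same value of the criterion as $J$, and count the empty set as inadequate. Our bounds depend on two summaries of the pre-treatment data:

$$
q_\ell=\text{share of the }\ell\text{-subsets of }J\text{ that are inadequate},
\qquad
D=\frac1N\min\{|S|:J\setminus S\text{ is inadequate}\}.
$$

For squared error, the depth $D$ is the smallest share of controls in a closed half-space containing the fitted path. This is the depth of Tukey (1975).

Depth can be bounded away from zero even without perfect fit, if the criterion allows a tolerance, as in $g(v)=\max\{\|v-x_0\|,c\}$. Suppose that some convex weights with entries at most $\Lambda/N$ fit within $c-\delta$, and let $H$ be the diameter of the set of control paths. Deleting controls of total weight $t<1$ and renormalizing moves the fitted path by at most $tH$. Hence $D\ge\min\{1,\delta/H\}/\Lambda$.

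### 2.2 Motivating Example

Single descent can fail even when all outcomes, for all units and periods, are independent fair signs. Under squared error, the unconditional risk of any rule is then $1+\mathrm E\|w\|^2$.

With three controls and $T\to\infty$, the scaled criterion $\|Xw-x_0\|^2/T$ converges uniformly to $1+\|w\|^2$. The weights become equal, and risk tends to $4/3$. With $N=2^T$ controls, exactly one control has $x_j=x_0$ with probability $(1-1/N)^{N-1}\ge1/e$. Since $x_0$ is a vertex of the cube, that control must receive all the weight. Risk is therefore at least $1+1/e>4/3$.

For large $T$, the risk curve thus rises somewhere under every rule, and the permutation condition of SIV fails at some pool size. The trouble is that the best fit hinges on a tiny share of the pool, which is what $D$ measures.

### 2.3 Theoretical Properties

Write $\mathrm E_L$ for the equal-weighted average over the $\ell$-subsets $L$ of $J$, and let $u=\ell D/T$.

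**Proposition 1 (Model averaging with nearly equal weights).** *For every convex $g$, all data, and $m\le\ell\le N$, there are weights $\rho(L)\ge0$, determined by the pre-treatment data, such that*

$$
\tilde w^J=\mathrm E_L\big[\rho(L)\,\tilde w^L\big],\qquad \mathrm E_L[\rho(L)]=1,
$$

*with the following properties.*

1. *$\rho(L)\le\binom NT\big/\binom\ell T$ for all $L$.*
2. *$\rho(L)\ge1$ if $L$ is adequate, and $\rho(L)=0$ otherwise. The total-variation distance from equal weights is therefore exactly $q_\ell$.*
3. *If $u>3$, then $\mathrm E_L[(\rho(L)-1)^2]\le\frac{u+1}{u-3}\,q_\ell$.*

For $\ell=N-1$, the first part bounds each averaging weight by $1/(N-T)$. This matches the bound implied by SIV's explicit weights for interpolating linear regression. The other two parts show that the departures from equal weighting in (1) do not accumulate over an arbitrarily long sequence of deletions. For $\ell=m$, the simpler models are the minimum-norm synthetic controls themselves.

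The share $q_\ell$ is small as soon as $u$ is comfortably above one.

**Lemma 2 (Inadequate sub-pools).** *For $T<\ell\le N$,*

$$
q_\ell\le\frac{1-D}{1-T/\ell}\,q_{\ell-1}
\qquad\text{and}\qquad
q_\ell\le\mathrm P\big(\mathrm{Bin}(\ell,D)\le T\big).
$$

The first inequality is a finite-pool version of Proposition 10 in Hayakawa et al. (2021). The second follows from Campi and Garatti (2008). By the Chernoff bound, it gives $q_\ell\le(ue^{1-u})^T$ for $u\ge1$.

The second part of Proposition 1 also shows that the synthetic-control weights are diffuse, since it implies $\|\tilde w^J\|^2\le\max_j\tilde w^J_j\le\ell/N+q_\ell$.

## 3 Risk Bounds without a Permutation Condition

We now turn to imputation. Let $z_0$ and $z=(z_1,\dots,z_N)'$ be the untreated outcomes in a later period, or their averages over several periods. Expectations are conditional on the pre-treatment data, and we assume only finite second moments. Define

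$$
r(w)=\mathrm E[(z_0-w'z)^2],\qquad R_\ell=\mathrm E_L[r(\tilde w^L)],\qquad B^2=\max_{j\in J}\mathrm E[(z_0-z_j)^2].
$$

**Proposition 2 (Risk bounds for arbitrary outcomes).** *For $m\le\ell\le N$:*

1. *$R_N\le\Big[\binom NT\big/\binom\ell T\Big]R_\ell$.*
2. *$R_N\le R_\ell+B^2q_\ell$.*
3. *If $u>3$, then $R_N\le\big(1+\frac{u+1}{u-3}\,q_\ell\big)R_\ell$.*

In particular, $R_N\le R_\ell$ holds exactly for $\ell>(1-D)N$, where $q_\ell=0$. So for $N>m$ the conclusion of SIV's Proposition 5 holds for every outcome distribution, as long as no single control is essential.

Idiosyncratic noise turns these bounds into strict descent along the curve.

**Assumption 1 (Idiosyncratic variation).** *There is $\sigma>0$ such that $\mathrm E[(a'z)^2]\ge\sigma^2\|a\|^2$ for all $a\in\mathbb R^N$ whose entries sum to zero.*

This holds if $z_j=\mu_j+\varepsilon_j$, where, given $\mu$, the errors are uncorrelated with mean zero and variance at least $\sigma^2$. The systematic parts $\mu_j$ and the target's outcome are unrestricted, so the estimator may be biased in any way.

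**Proposition 3 (Strict single descent).** *Under Assumption 1, for $m\le\ell<N$,*

$$
R_\ell-R_{\ell+1}\ge\frac{\sigma^2}{\ell(\ell+1)}-2B^2q_\ell .
$$

*Consequently, $R_\ell>R_{\ell+1}>\dots>R_N$ whenever, in addition,*

$$
\ell\ge\frac1D\Big(3T+8\log\frac{6B}{\sigma D}\Big).
$$

In words, one more control lowers risk by at least as much as one more observation lowers the variance of a sample mean, up to an exponentially small term.

The next result shows that Proposition 2 is essentially the best that tie-breaking can achieve.

**Proposition 4 (Optimality among all rules).** *Let $g$ be squared error and $\varepsilon>0$. In each of the following cases there are data with $B=1$ on which every tie-breaking rule has $R_N=1$ and satisfies the stated bound.*

1. *For any $T<\ell\le N$: $\ R_\ell\le\binom\ell T\big/\binom NT+\varepsilon$.*
2. *For any $\ell>T\ge2$ and $d\in(0,1/2)$, with $N$ large enough:*
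$$
R_\ell\le1-\big(1-(2d)^\ell\big)q_\ell+\varepsilon ,
$$
*where the data have $D\ge d$ and $q_\ell\ge\mathrm P(\mathrm{Bin}(\ell,d)\le T-2)-\varepsilon$.*

The constant in the first part of Proposition 2 is thus exactly optimal. The coefficients of $q_\ell$ in the other two parts are optimal as $\ell\to\infty$ for fixed $T$ and $d$.

We can also locate the threshold. Let $A(T,d,\ell)$ be the worst-case value of $R_N-R_\ell$ over all $N\ge\ell$ and all data with $B\le1$ and $D\ge d$, minimized over rules. Propositions 2 and 4 and Lemma 2 give

$$
\big(1-(2d)^\ell\big)\,\mathrm P\big(\mathrm{Bin}(\ell,d)\le T-2\big)\;\le\;A(T,d,\ell)\;\le\;\mathrm P\big(\mathrm{Bin}(\ell,d)\le T\big).
$$

Fix $d$ and let $T\to\infty$ with $\ell d/T\to u$. Then $A\to0$ if $u>1$, while $A\to1$, its largest possible value, if $u<1$.

## 4 Model Averaging and Risk for the Minimum-Norm Rule

We now return to the tie-breaking rule of SIV, and write $\hat R_\ell=\mathrm E_L[r(\hat w^L)]$. For $q_\ell<1$, define

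$$
\bar w_\ell=\mathrm E_L[\hat w^L\mid L\text{ adequate}],
\qquad
\Delta_\ell=\frac{\ell}{1-q_\ell}\,\mathrm E_L\big[\|\hat w^L\|^2\mid L\text{ adequate}\big]-N\|\hat w^J\|^2 .
$$

Both are functions of the pre-treatment data. We measure the part of the outcomes that is not linear in the pre-treatment paths by

$$
s^2=\mathrm E\Big[\min_{\alpha,\beta}\frac1N\sum_{j\in J}(z_j-\alpha-\beta'x_j)^2\Big]\le B^2 .
$$

**Assumption 2 (Bounded weights and leverage).** *Let $a_j=(1,x_j')'$ and $\Sigma=\sum_j\hat w^J_ja_ja_j'$, with pseudoinverse $\Sigma^\dagger$. Whenever $\hat w_j^J>0$, we have $N\hat w^J_j\le K$ and $a_j'\Sigma^\dagger a_j\le K$.*

**Proposition 5 (Minimum-norm rule).** *Let $g$ be strictly convex.*

1. *If $N\ge T+2$, then $\hat w^J$ is a convex combination of those $\hat w^{J\setminus\{j\}}$ for which $j$ is redundant in $J$.*
2. *If $q_\ell<1$, then $N\|\hat w^J-\bar w_\ell\|^2\le\Delta_\ell$ and*
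$$
\sqrt{\hat R_N}\le\sqrt{\hat R_\ell/(1-q_\ell)}+s\sqrt{\Delta_\ell}.
$$
3. *Under Assumption 2, $\hat R_N\le\hat R_\ell+c_KB^2/\sqrt\ell$ for all $1\le\ell\le N$, where $c_K$ depends only on $K$.*

For $N\ge T+2$, the first part extends SIV's Proposition 4 beyond squared error, and shows that simpler models with a worse fit are never needed. The other parts bound risk without the permutation condition. They are weaker than Proposition 2, and necessarily so.

**Proposition 6 (Limits of the minimum-norm rule).** *Let $T=1$ and let $g$ be squared error.*

1. *For each $N\ge4$, there are data with $\hat R_N=N\hat R_{N-1}>0$.*
2. *For each $\ell$, $d\in(0,1/2)$, and $\varepsilon>0$, there are data with $B=1$, $D\ge d$, and*
$$
\hat R_N-\hat R_\ell\ge(1-2d)^2-d^\ell-(1-d)^\ell-\varepsilon .
$$
3. *There is $c>0$ such that, for all large $\ell$, there are data with $B=1$ and $D=1/4$ that satisfy Assumption 2 with $K=2$ and have $\hat R_N-\hat R_\ell\ge c/\sqrt\ell$.*

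Adding one control can thus multiply minimum-norm risk by $N$, where random elimination guarantees a factor of at most $N/(N-1)$. Depth alone does not protect the minimum-norm rule at any pool size. Even with bounded leverage, its worst-case remainder has order $\ell^{-1/2}$, whereas that of random elimination is exponentially small.

## 5 Conclusion

With suitable tie-breaking, a synthetic control is a nearly equal-weighted average of smaller ones, and single descent follows without a model for the outcomes. The guarantee starts at about $T/D$ controls, and no rule can start it earlier.

Two limitations remain. First, when the best fit depends on a few particular controls, depth is small and the bounds are weak. Proposition 4 shows that progress there requires further assumptions or a tolerance in the fit. Second, like SIV, we compare the full pool with random sub-pools. A small pool chosen with outside knowledge may do better than either.

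## References

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. *Journal of the American Statistical Association*, 105:493–505.

Abadie, A. and J. L'Hour (2021). A penalized synthetic control estimator for disaggregated data. *Journal of the American Statistical Association*, 116:1817–1834.

Abadie, A. and J. Vives-i-Bastida (2022). Synthetic controls in action. arXiv:2203.06279.

Breiman, L. (1996). Bagging predictors. *Machine Learning*, 24:123–140.

Bühlmann, P. and B. Yu (2002). Analyzing bagging. *Annals of Statistics*, 30:927–961.

Campi, M. C. and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *Journal of the American Statistical Association*, 116:1764–1772.

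Gale, D. (1956). Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*, 255–263. Princeton University Press.

Gärtner, B. and E. Welzl (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590.

Hayakawa, S., T. Lyons, and H. Oberhauser (2021). Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Patil, P., A. K. Kuchibhotla, Y. Wei, and A. Rinaldo (2022). Mitigating multiple descents: A model-agnostic framework for risk monotonization. arXiv:2205.12937.

Shen, D., D. Song, P. Ding, and J. S. Sekhon (2023). Benign overfitting beyond prediction: The ordinary least squares interpolator. arXiv:2309.15769.

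Spiess, J., G. Imbens, and A. Venugopal (2023). Double and single descent in causal inference with an application to high-dimensional synthetic control. arXiv:2305.00700.

Tijs, S., P. Borm, E. Lohmann, and M. Quant (2011). An average lexicographic value for cooperative games. *European Journal of Operational Research*, 213:210–220.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*, 2:523–531.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111.

## A Proofs

Let $C=\{Xw:w\in\widehat{\mathcal W}^J\}$, which is compact and convex, and write $\operatorname{conv}(L)$ for the convex hull of $\{x_j:j\in L\}$. Then $L$ is adequate if and only if $\operatorname{conv}(L)$ meets $C$. Supersets of adequate sets are adequate. If $L$ is adequate, then $L\setminus\{j\}$ is adequate exactly when $j$ is redundant in $L$.

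We write $J=L_N\supset L_{N-1}\supset\cdots$ for a chain that deletes one control at a time. Under $\mathrm P$, each deletion is uniform, so $L_n$ is a uniform $n$-subset.

**Proof of Lemma 1.** By Carathéodory's theorem, some $w\in\widehat{\mathcal W}^L$ has a support $S$ whose paths are affinely independent. Every essential control lies in $S$, so we are done unless $|S|=T+1$.

In that case, take $i\in L\setminus S$ and write $x_i=\sum_{j\in S}b_jx_j$ with $\sum_jb_j=1$. Let $t=\min\{w_j/b_j:b_j>0\}$. Put weight $t$ on $i$ and weight $w_j-tb_j$ on each $j\in S$. These weights are convex, have the same fitted path, and vanish on a member of $S$. That member is redundant. ∎

**Proof of Lemma 2.** For nonempty $L$, let $v_L=p-c$ be the shortest vector in $\operatorname{conv}(L)-C$, where $p\in\operatorname{conv}(L)$ and $c\in C$. Let $h(v)=\max_{y\in C}v'y$. The first-order conditions give

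$$
\min_{j\in L}v_L'x_j=v_L'p=h(v_L)+\|v_L\|^2. \tag{2}
$$

Suppose that $L$ is inadequate, so that $v_L\ne0$. We record two facts.

(a) Let $V=\{j\in J:v_L'x_j\le h(v_L)\}$. Then $J\setminus V$ is inadequate, so $|V|\ge DN$. Each $j\in V$ lies outside $L$, and adding it strictly lowers $\|v_L\|$, because $v_L'(x_j-p)<0$.

(b) By (2), $p$ is a convex combination of paths in $L$ that lie in one hyperplane, and hence of at most $T$ of them. So at most $T$ single deletions from $L$ raise $\|v_L\|$.

For the first inequality, we count the event $\|v_{L_\ell}\|<\|v_{L_{\ell-1}}\|$ in two ways, as in the sampling lemma of Gärtner and Welzl (2001). By (a), its probability is at least $Dq_{\ell-1}$. The part where $L_\ell$ is adequate has probability $q_{\ell-1}-q_\ell$. By (b), the remaining part has probability at most $q_\ell T/\ell$. Rearranging gives the claim.

For the second inequality, we use the main theorem of Campi and Garatti (2008), which reads as follows. Minimize a linear function over a closed convex subset of $\mathbb R^k$, subject to $\ell\ge k$ independent and identically distributed closed convex constraints. Suppose that every such program with finitely many constraints has a unique solution and a feasible set with nonempty interior. Let $\nu$ be the conditional probability that a fresh constraint excludes the solution. Then $\mathrm P(\nu>\epsilon)\le\mathrm P(\mathrm{Bin}(\ell,\epsilon)\le k-1)$.

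Draw $\ell$ controls independently and uniformly, and let $L'$ be the set drawn. Minimize $t$ over $(v,t)\in\mathbb R^{T+1}$ subject to

$$
\tfrac12\|v\|^2+h(v)-v'x_j\le t\qquad(j\in L'),
$$

within the ambient set $t\ge\frac12\|v\|^2-H^2$, where $H$ is the diameter of $\operatorname{conv}(J)$. The feasible set has nonempty interior. The constraints imply $t\ge\frac12\|v\|^2-v'v_{L'}$, so by (2) the unique solution is $(v_{L'},-\frac12\|v_{L'}\|^2)$.

If $L'$ is inadequate, this solution violates the constraint of every $j\in V$, so $\nu\ge D$. Letting $\epsilon\uparrow D$ shows that $L'$ is inadequate with probability at most $\mathrm P(\mathrm{Bin}(\ell,D)\le T)$. Finally, adding random controls to $L'$ until it has size $\ell$ yields a uniform $\ell$-subset, which is adequate whenever $L'$ is. ∎

**Proof of Proposition 1.** *As the first step*, we construct $\rho$. Let $\mathrm Q$ be the law of the chain $L_N\supset\dots\supset L_\ell$ when each deletion is uniform among the currently redundant controls. Iterating (1) gives $\tilde w^J=\mathrm E_{\mathrm Q}[\tilde w^{L_\ell}]$. A chain is possible under $\mathrm Q$ if and only if $L_\ell$ is adequate. Hence

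$$
Z=\frac{d\mathrm Q}{d\mathrm P}=\mathbf 1\{L_\ell\text{ adequate}\}\,\Pi_N,
\qquad
\Pi_n=\prod_{i=\ell+1}^n\frac{i}{i-e(L_i)},\qquad \Pi_\ell=1 .
$$

Set $\rho(L)=\mathrm E_{\mathrm P}[Z\mid L_\ell=L]$. This gives the representation and $\mathrm E_L[\rho]=1$. By Lemma 1,

$$
1\le\Pi_N\le\prod_{i=\ell+1}^N\frac i{i-T}=\binom NT\Big/\binom\ell T ,
$$

which proves parts 1 and 2.

*As the second step*, we bound the second moment. Let $x=T/\ell$ and $\theta=1/(1-x)$, so that $\Pi_n\le\theta^{n-\ell}$. Then

$$
\Pi_n^2-\Pi_{n-1}^2=\Pi_n^2\Big[1-\Big(1-\frac{e(L_n)}n\Big)^2\Big]\le2\theta^{2(n-\ell)}\,\frac{e(L_n)}n .
$$

If $L_\ell$ is adequate, so is $L_n$. Moreover,

$$
\mathrm E_{\mathrm P}\Big[\mathbf 1\{L_n\text{ adequate}\}\frac{e(L_n)}n\Big]
=\mathrm P(L_n\text{ adequate},\ L_{n-1}\text{ inadequate})=q_{n-1}-q_n .
$$

Put $q_n=0$ for $n\ge N$. Jensen's inequality, telescoping, and summation by parts give

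$$
\mathrm E_L[\rho^2]\le\mathrm E_{\mathrm P}[Z^2]
\le1-q_\ell+2\sum_{t\ge1}\theta^{2t}(q_{\ell+t-1}-q_{\ell+t})
=1+q_\ell+2(\theta^2-1)\sum_{t\ge0}\theta^{2t}q_{\ell+t}.
$$

*As the third step*, we sum the series. Lemma 2 gives $q_{\ell+t}\le(\theta(1-D))^tq_\ell$. Since $u=D/x>3$, we have $(1-x)^3\ge1-3x>1-D$. The geometric series therefore converges, and

$$
(\theta^2-1)\sum_{t\ge0}\theta^{2t}q_{\ell+t}
\le\frac{(1-x)-(1-x)^3}{(1-x)^3-(1-D)}\,q_\ell
\le\frac{2x}{D-3x}\,q_\ell=\frac{2q_\ell}{u-3}.
$$

Thus $\mathrm E_L[\rho^2]-1\le\big(1+\frac4{u-3}\big)q_\ell$, which is part 3. ∎

**Proof of Proposition 2.** The function $r$ is convex, so $0\le r\le B^2$ on $\mathcal W^J$ and $R_N\le\mathrm E_L[\rho(L)r(\tilde w^L)]$. Part 1 follows from the upper bound on $\rho$. Part 2 follows because $\rho(L)-\mathbf 1\{L\text{ adequate}\}$ is nonnegative with mean $q_\ell$. For part 3, the Cauchy–Schwarz inequality gives

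$$
(z_0-z'\tilde w^J)^2=\big(\mathrm E_L[\rho(L)(z_0-z'\tilde w^L)]\big)^2\le\mathrm E_L[\rho^2]\;\mathrm E_L[(z_0-z'\tilde w^L)^2],
$$

and we take expectations over outcomes. ∎

**Proof of Proposition 3.** Draw a uniform subset $M$ of size $\ell+1$ and a uniform $j\in M$. Then $R_\ell-R_{\ell+1}$ is the mean of $r(\tilde w^{M\setminus\{j\}})-r(\tilde w^M)$. Pairs for which $M\setminus\{j\}$ is inadequate contribute at least $-B^2q_\ell$.

In all other pairs, $M$ is adequate and $j$ is redundant in $M$. Fix such an $M$ and let $\delta_j=\tilde w^{M\setminus\{j\}}-\tilde w^M$. By (1), the $\delta_j$ sum to zero over redundant $j$. Since $r$ is quadratic,

$$
\sum_{j\text{ redundant}}\big[r(\tilde w^{M\setminus\{j\}})-r(\tilde w^M)\big]
=\sum_{j\text{ redundant}}\mathrm E[(z'\delta_j)^2]\ge\sigma^2\sum_{j\text{ redundant}}\|\delta_j\|^2\ge0 .
$$

The vector $\delta_j$ is supported on $M$, sums to zero, and has $j$-th entry $-\tilde w^M_j$. Hence $\|\delta_j\|^2\ge(1+1/\ell)(\tilde w_j^M)^2$. If every $j\in M$ is redundant, then $\sum_j\|\delta_j\|^2\ge1/\ell$, because $\|\tilde w^M\|^2\ge1/(\ell+1)$.

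By a union bound, all $\ell$-subsets of $M$ are adequate with probability at least $1-(\ell+1)q_\ell$. Therefore

$$
R_\ell-R_{\ell+1}\ge\frac{\sigma^2}{\ell(\ell+1)}-\Big(B^2+\frac{\sigma^2}\ell\Big)q_\ell .
$$

Since $2\sigma^2\le\mathrm E[(z_1-z_2)^2]\le4B^2$ and $\ell\ge2$, the first claim follows.

For the second claim, Lemma 2 and Markov's inequality give $q_\ell\le2^T(1-D/2)^\ell\le2^Te^{-\ell D/2}$. Also $\ell^2e^{-\ell D/4}<9/D^2$ for all $\ell$. Hence

$$
2B^2\ell(\ell+1)q_\ell<36B^2D^{-2}\,2^Te^{-\ell D/4},
$$

which is at most $\sigma^2$ for every $\ell$ at or above the stated threshold. ∎

**Proof of Proposition 4.** Let $x_0=0$ and $z_0=0$. Following Gale (1956), take $F<N$ *far* controls with

$$
x_i=(-1)^i(1,i,\dots,i^{T-2},0)',\qquad z_i=1,\qquad i=1,\dots,F,
$$

read as $x_i=0$ if $T=1$. The other, *near*, controls have path $(0,\dots,0,\eta)'$ with $\eta>0$, and outcome $0$.

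The hull of a nonempty set $S$ of far controls misses the origin if and only if some polynomial $\pi$ of degree at most $T-2$ has $(-1)^i\pi(i)>0$ on $S$. This holds if and only if the elements of $S$, listed in increasing order, change parity at most $T-2$ times.

We take $F\ge T$, so that $J$ fits perfectly. A perfect fit puts no weight on near controls, so every rule has $R_N=1$. A pool is adequate exactly when it has far controls and they change parity at least $T-1$ times. This does not depend on $\eta$.

Let $c>0$ be a lower bound on the distance from the origin to each of the finitely many hulls of far controls that miss it. Suppose $L$ is inadequate and contains a near control. Its best squared error is at most $\eta^2$, while total weight $t$ on far controls gives squared error at least $t^2c^2$. So every rule has imputation loss $t^2\le\eta^2/c^2$ on $L$. On any other pool the loss is at most one. Thus

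$$
R_\ell\le1-\mathrm P(L_\ell\text{ is inadequate and contains a near control})+\eta^2/c^2, \tag{3}
$$

and the last term can be made arbitrarily small.

For part 1, take $F=T$. A pool is then adequate exactly when it contains all far controls, which has probability $\binom\ell T/\binom NT$. Every pool of size $\ell>T$ contains a near control, so (3) gives the claim.

For part 2, let $k=\lceil dN\rceil$ and $F=2(k+T)$, which is less than $N$ for large $N$. One deletion removes at most two parity changes. Fewer than $k$ deletions therefore leave at least $2T+1$ changes, so $D\ge d$.

The probability of being inadequate, given the number of far controls in $L_\ell$, is nonincreasing in that number. The probability in (3) is therefore at least $q_\ell\,[1-\mathrm P(L_\ell\text{ has only far controls})]$. The bracket tends to $1-(2d)^\ell$ as $N\to\infty$.

It remains to bound $q_\ell$, by a count that parallels Wendel (1962). Group the far controls into pairs $\{2i-1,2i\}$. As $N\to\infty$, we may replace $L_\ell$ by $\ell$ independent uniform draws, and with probability tending to one no two draws fall in the same pair. The parity of a far draw is a fair coin, independent of its pair.

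In the limit, the number of far controls is thus $n\sim\mathrm{Bin}(\ell,2d)$. Given $n\ge1$, the number of parity changes is $\mathrm{Bin}(n-1,1/2)$. This is stochastically smaller than $\mathrm{Bin}(n,1/2)$, whose unconditional law is $\mathrm{Bin}(\ell,d)$. Pools with $n=0$ are inadequate. Hence $\liminf_Nq_\ell\ge\mathrm P(\mathrm{Bin}(\ell,d)\le T-2)$. ∎

**Proof of Proposition 5.** By strict convexity, $C$ is a single point. Differences of elements of $\widehat{\mathcal W}^J$ therefore lie in $\mathcal V=\{v\in\mathbb R^N:Xv=0,\ \mathbf 1'v=0\}$.

*Part 1.* We adapt the separation argument of SIV to the space of weights. If $\hat w^J_j=0$ for some $j$, then $j$ is redundant and $\hat w^{J\setminus\{j\}}=\hat w^J$.

Otherwise $\hat w^J$ is orthogonal to $\mathcal V$. For redundant $j$, the vector $\delta_j=\hat w^{J\setminus\{j\}}-\hat w^J$ is then the shortest in $\widehat{\mathcal W}^{J\setminus\{j\}}-\hat w^J\subset\mathcal V$. Such $j$ exist by Lemma 1. Suppose that zero is not in the convex hull of these $\delta_j$. Then some $v\in\mathcal V$ has $v'\delta_j<0$ for all redundant $j$.

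Since $v\ne0$ sums to zero, there is a first $t>0$ at which some coordinate $j$ of $\hat w^J+tv$ vanishes. This $j$ is redundant, and $tv\in\widehat{\mathcal W}^{J\setminus\{j\}}-\hat w^J$. The projection inequality $\delta_j'(tv-\delta_j)\ge0$ now contradicts $v'\delta_j<0$.

*Part 2.* We have $\bar w_\ell\in\widehat{\mathcal W}^J$, and $\hat w^J$ is the shortest vector in that convex set. Hence $\|\bar w_\ell-\hat w^J\|^2\le\|\bar w_\ell\|^2-\|\hat w^J\|^2$. By the Cauchy–Schwarz inequality,

$$
\bar w_{\ell,j}^2\le\mathrm P(j\in L\mid L\text{ adequate})\;\mathrm E_L\big[(\hat w^L_j)^2\mid L\text{ adequate}\big],
$$

and the first factor is at most $\ell/(N(1-q_\ell))$. Summing over $j$ gives the first claim.

Since $\hat w^J-\bar w_\ell\in\mathcal V$, we may replace $z$ by its regression residual in $z'(\hat w^J-\bar w_\ell)$. The second moment of this term is then at most $s^2\Delta_\ell$. Jensen's inequality gives $r(\bar w_\ell)\le\hat R_\ell/(1-q_\ell)$, and the triangle inequality in $L^2$ completes the argument.

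*Part 3.* All constants below depend only on $K$. Let $\omega_j=N\hat w_j^J$. Only controls with $\omega_j>0$ enter the sums that follow. Choose coordinates on the span of their $a_j$ in which $\Sigma=I$. Then $\|a_j\|^2\le K$, and the dimension equals $\operatorname{tr}\Sigma\le K$. With $b=\sum_j\hat w^J_ja_j$, define

$$
G=\frac1\ell\sum_{j\in L}\omega_ja_ja_j',\qquad
\xi=b-\frac1\ell\sum_{j\in L}\omega_ja_j,\qquad
\gamma=\frac1\ell\sum_{j\in L}\omega_j^2a_j .
$$

Then $\mathrm E_L[G]=I$ and $\mathrm E_L[\xi]=0$. All entries are means of bounded terms sampled without replacement, so they have variance $O(1/\ell)$. By Hoeffding's (1963) inequality, which holds for such samples, the event

$$
\mathcal G=\big\{\|G-I\|\le\tfrac12,\ \|\xi\|\le\tfrac1{2\sqrt K}\big\}
$$

fails with probability $O(e^{-c\ell})$.

On $\mathcal G$, the weights $w_j=\omega_j(1+a_j'G^{-1}\xi)/\ell$ for $j\in L$ are nonnegative and satisfy $\sum_jw_ja_j=b$. They therefore sum to one and reproduce the fitted path of $J$. So $L$ is adequate on $\mathcal G$, which gives $q_\ell=O(e^{-c\ell})$. Moreover, on $\mathcal G$,

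$$
\ell\|\hat w^L\|^2\le\ell\|w\|^2=\frac1\ell\sum_{j\in L}\omega_j^2+2\gamma'G^{-1}\xi+O(\|\xi\|^2).
$$

The first term is nonnegative with mean $N\|\hat w^J\|^2\le K$. For the second, write

$$
\gamma'G^{-1}\xi=\mathrm E_L[\gamma]'\xi+(\gamma-\mathrm E_L[\gamma])'\xi+\gamma'(G^{-1}-I)\xi .
$$

Integrated over $\mathcal G$, the first summand is $O(e^{-c\ell})$, because $\xi$ is bounded with mean zero. The other two are $O(1/\ell)$ by the Cauchy–Schwarz inequality. Outside $\mathcal G$, we use $\ell\|\hat w^L\|^2\le\ell$.

It follows that $\Delta_\ell=O(1/\ell)$ once $\ell$ exceeds a constant. Squaring the bound in part 2 and using $s^2\le B^2$ and $\hat R_\ell\le B^2$ gives the claim for such $\ell$. For smaller $\ell$, it follows from $\hat R_N\le B^2$ after enlarging $c_K$. ∎

**Proof of Proposition 6.** Throughout, $x_0=z_0=0$.

*Part 1.* Let $b=N-2$. Place one control at $-1$, $b$ controls at $1$, and one at $\zeta=(b+1)/(b-1)>1$. Define

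$$
f_b(x)=\frac{1-x}4+\frac{1+x}{4b},
$$

so that $f_b(\zeta)=0$. The weights $f_b(x_j)$ are convex and fit perfectly. They are affine in $x_j$, hence orthogonal to $\mathcal V$, so they equal $\hat w^J$. Dropping the control at $\zeta$ changes nothing. Dropping the control at $-1$ puts all weight on the controls at $1$.

After dropping a control at $1$, let $\alpha$ and $\beta$ be the weights on $-1$ and $\zeta$. If $\beta=0$, the other weights must be $f_{b-1}(\pm1)>0$. Moving weight to $\zeta$ while preserving the sum and the fit would then change $\frac12\|w\|^2$ at rate $-f_{b-1}(\zeta)<0$. So $\beta>0$.

Assign outcomes $2$, $0$, and $-2\alpha/\beta$ to the positions $-1$, $1$, and $\zeta$. The loss is one for $J$ and for the pool without the control at $\zeta$. It is zero for all other leave-one-out pools. Hence $\hat R_N=1$ and $\hat R_{N-1}=1/N$.

*Part 2.* Place $\lceil dN\rceil$ controls at $-1$ and $N-1-\lceil dN\rceil$ controls at $1$, each with $z_j=x_j$. Their mean $\mu$ tends to $1-2d>0$ as $N\to\infty$. Place the last control at $-\kappa<0$, with outcome $0$. For large $N$ we have $D\ge d$ and $\mu>0$.

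Any perfect fit gives the last control weight at most $1/\kappa$. One perfect fit gives it weight $\mu/(\kappa+\mu)$ and spreads the rest equally. As $\kappa\to\infty$, every limit point of $\hat w^J$ thus vanishes on the last control and has squared norm at most $1/(N-1)$. It must be uniform on the other controls, so $\hat R_N\to\mu^2$.

A sub-pool that omits the last control and contains both signs has loss zero. Every other sub-pool has loss at most one. Hence $\limsup_N\hat R_\ell\le d^\ell+(1-d)^\ell$, uniformly in $\kappa$. Choosing first $N$ and then $\kappa$ large gives the claim.

*Part 3.* Place shares $1/4$, $1/2$, and $1/4$ of the controls at $-1$, $1$, and $3$, with outcomes $1$, $1$, and $0$. Then $B=1$ and $D=1/4$. In a pool with positive group sizes $n_1,n_2,n_3$, a perfect fit gives the groups total weights $\frac12+\beta$, $\frac12-2\beta$, and $\beta$, with $\beta\in[0,\frac14]$. Minimizing the norm yields

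$$
\beta=\frac{\big(1/n_2-1/(2n_1)\big)_+}{1/n_1+4/n_2+1/n_3},
$$

and the loss is $(1-\beta)^2\le1-\beta$. For the full pool, $\beta=0$. So $\hat R_N=1$ and $\Sigma=I$, and Assumption 2 holds with $K=2$.

As $N\to\infty$, the group sizes in a random $\ell$-subset become multinomial. Consider the event that all three are at least $\ell/5$ and $2n_1-n_2\ge\sqrt\ell$. By the central limit theorem, its probability is bounded away from zero for large $\ell$. On this event, $\beta\ge1/(60\sqrt\ell)$. Since the loss never exceeds one, $\hat R_\ell\le1-c/\sqrt\ell$ for large enough $N$. ∎
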